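# A Sharp Threshold for the Value of Prediction in Discounted-Rate Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A phone shares a metered cellular link and a fluctuating secondary link among flows, each of which values a discounted average of its rate. ElAzzouni, Ekici and Shroff showed that a prediction window of $w$ slots suffices to lose only an $O(1/w)$ fraction of the offline reward. We ask how far this can be improved, in the worst case over concave utilities with a bounded ratio of marginal to average reward. The answer involves one explicit function $\rho$ of the discount factors. For three flows with $\beta_1\ge\beta_2\ge\beta_3>0$, it is $\beta_1\beta_2/\beta_3$. Receding Horizon Control loses $O(\rho^w)$ if $\rho<1$ and $e^{-\Omega(\sqrt w)}$ if $\rho=1$, without smoothness or strong concavity. We prove lower bounds for all online algorithms in two settings. The first has any number of flows, with distinct weights and discount factors that are not all equal. The second has three unit-weight flows with distinct positive discount factors, where $\beta_2$ is not an integer power of $\beta_1$. In both, provided the allowed ratio exceeds the squared spread of the weights, the optimal loss is $\rho^{w+o(w)}$, $e^{-\Theta(\sqrt w)}$ or $\Theta(1/w)$, according as $\rho<1$, $\rho=1$ or $\rho>1$.**

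## I. Introduction

A phone with a metered cellular link and an intermittent secondary link must decide in every slot how much to send for each application. ElAzzouni, Ekici and Shroff [1] model this problem with the Discounted Rate Utility Maximization framework of [2]. Flow $i$ values an exponentially discounted average of its past rates, and its discount factor $\beta_i$ measures its tolerance for delay. They show that if the secondary capacity is known $w$ slots ahead, Averaging Fixed Horizon Control (AFHC) loses an $O(1/w)$ fraction of the offline reward. They evaluate Receding Horizon Control (RHC) only by simulation. Since the direct effect of a transmission fades like $\beta_i^w$, one might hope for a much smaller loss. **When can the $1/w$ loss be improved, and by how much?**

Earlier work on prediction follows two main approaches. The first is **averaging over planning windows**. AFHC was introduced in [3] for problems with switching costs, and $O(1/w)$ guarantees were extended to broad cost classes in [4]. Regularized algorithms and lower bounds for switching costs appear in [5]. The second is **exploiting curvature**. With strongly convex, smooth costs, the loss can decay exponentially in $w$, and exponential lower bounds are known [6]. The framework of [7] turns decaying sensitivity bounds into guarantees for RHC, and obtains such bounds from strong convexity and regularity assumptions.

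Neither approach answers the question. The utilities in [1] need not have curvature, there is no switching cost, and the adversary controls only one capacity per slot.

The difficulty is the coupling between flows. Suppose flow 1 receives a little extra now. Much later, it can yield capacity to flow 3. Flow 3 then needs less at an earlier slot, which frees capacity for flow 2. This chain runs forward, backward and forward in time, and its size changes by a factor $\beta_1\beta_2/\beta_3$ per slot. That factor can exceed 1 even when every discount factor is tiny. Let $\rho$ be the largest factor of this kind (Definition 1). Our contributions are as follows.

1) For any weights and any admissible concave utility, RHC loses $O(\rho^w)$ when $\rho<1$ and $e^{-\Omega(\sqrt w)}$ when $\rho=1$ (Theorem 1).

2) For distinct weights and discount factors that are not all equal, we construct utilities showing that the base $\rho$ and the exponent $\sqrt w$ are optimal. When $\rho>1$, every online algorithm loses $\Omega(1/w)$ (Theorem 2).

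3) The same lower bounds hold for three unit-weight flows with distinct positive discount factors, unless $\beta_2$ is an integer power of $\beta_1$. These instances satisfy every hypothesis of Theorem 1 of [1].

The closest work is [1], which has neither a lower bound on the loss nor a guarantee for RHC. Our analysis of RHC uses Rockafellar's conformal decomposition [8], in the tradition of the sensitivity theory for convex network flows in [9], [10]. Comparing each RHC step with the prescient step from the same state is standard; see [7]. The new ingredients are the bound on chains that cross the window, and instances that realize these chains with a single time-invariant utility.

## II. System Model

*A. Channel Model:* There are $N$ flows and $T$ slots. The secondary interface is free and has capacity $c[t]\in[0,c_{\max}]$. The cellular interface has capacity $y_c>0$ and unit price $p_c\ge0$. Write $\bar c[t]=c[t]+y_c$. Flow $i$ receives total rate $u_i[t]\ge0$, and $z[t]$ is the sum of these rates. The free interface is used first.

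*B. Flow Utility:* Flow $i$ has weight $\omega_i>0$ and discount factor $\beta_i$, where $1>\beta_1\ge\dots\ge\beta_N\ge0$. Exactly $n\ge1$ of the discount factors are positive. As in the algorithms and analysis of [1], the discounted rate obeys
$$R_i[t]=\beta_iR_i[t-1]+(1-\beta_i)u_i[t],\qquad R_i[0]=0 .$$
Flow $i$ earns $\omega_iU(R_i[t])$, where $U$ is continuous, concave and nondecreasing, with $U(0)=0$. Put
$$G=\max_i\omega_iU'(0^+),\qquad D=\min_i\ \min_{r\in\{y_c,\;y_c+c_{\max}\}}\frac{\omega_iU(r)-p_cy_c}{r}.$$
For unit weights these are the constants of [1], whose guarantee depends on them only through $G/D$. We call a system $(U,p_c,y_c,c_{\max})$ *$\kappa$-admissible* if $D>0$ and $G\le\kappa D$.

**Definition 1** *(Zigzag gain).* With $k=\lfloor (n-1)/2\rfloor$,
$$\rho=\frac{\beta_1\beta_2\cdots\beta_{k+1}}{\beta_{n-k+1}\cdots\beta_n}.$$
The denominator is 1 if $k=0$.

## III. Problem Formulation

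We use the *states* $S_i=R_i/(1-\beta_i)$. The offline optimum OPT is the maximum of
$$\mathrm{Reward}=\sum_{t=1}^T\Big(\sum_i\omega_iU\big((1-\beta_i)S_i[t]\big)-p_c\,(z[t]-c[t])^+\Big)$$
subject to $u_i[t]\ge0$, $z[t]\le\bar c[t]$, and
$$S_i[t]-\beta_iS_i[t-1]-u_i[t]=0,\tag{1}$$
$$\textstyle\sum_iu_i[t]-z[t]=0.\tag{2}$$

These equations define a graph. Equation (1) is the *state node* $(i,t)$, and (2) is the *supply node* $t$. The variable $u_i[t]$ is an edge between them. If $\beta_i>0$, the variable $S_i[t]$ is an edge between $(i,t)$ and $(i,t+1)$. The *gain* of a path is the product, over its state edges, of $\beta_i$ for a step forward in time and $1/\beta_i$ for a step backward.

An online algorithm knows the system and $T$, and sees $c[1],\dots,c[t+w]$ before acting in slot $t$. It may be randomized.

**Definition 2** *(Loss).* An algorithm has loss at most $\ell$, or competitive ratio at least $1-\ell$, if its expected reward is at least $(1-\ell)\mathrm{OPT}$ for every $T$ and every capacity sequence. $\mathrm{Loss}(w)$ is the supremum over $\kappa$-admissible systems of the infimum of the loss over online algorithms.

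Constants in asymptotic notation may depend on $\beta$, $\omega$ and $\kappa$.

## IV. Online Predictive Algorithms

*A. Receding Horizon Control:* In slot $t$, RHC maximizes the reward of slots $t,\dots,\min(t+w,T)$ from its current state. It applies the first action of any maximizer.

*B. Averaging Fixed Horizon Control:* For each residue modulo $w+1$, one controller cuts time after every slot with that residue and optimizes each block from its own state. AFHC averages the rates of these $w+1$ controllers. If $T\le w+1$, we let it use the offline solution, which is then known.

## V. Competitive Ratios of RHC and AFHC

Consider the ratios $\prod_{i\in F}\beta_i/\prod_{i\in B}\beta_i$, where $F,B\subseteq\{1,\dots,n\}$ are disjoint and $|F|=|B|+1$. For $|B|=j\le k$, the largest is $\beta_1\cdots\beta_{j+1}/(\beta_{n-j+1}\cdots\beta_n)$, which is nondecreasing in $j$. So the largest of all these ratios is $\rho$. Let $\theta$ be the largest one below 1. Both $\rho$ and $\theta$ are at least $\beta_1$.

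**Theorem 1.** *In every $\kappa$-admissible system, for $w\ge2\kappa/(1-\beta_1)$:*

- *(i) If $\rho<1$, RHC has loss at most $\dfrac{12\kappa}{1-\beta_1}\,\rho^w$.*
- *(ii) If $\rho=1$, RHC has loss at most $\dfrac{12\kappa(w+1)}{(1-\beta_1)^2}\,\theta^{\sqrt w-2}$.*
- *(iii) For every $\rho$, AFHC has loss at most $\dfrac{3\kappa}{(1-\beta_1)^2(w+1)}$.*

Part (i) applies with $\rho=\beta_1$ whenever $n\le2$ or the positive discount factors are all equal. Part (iii) is the result of [1], with weights added and a weaker constant. We include its proof for completeness. Two lemmas are needed.

**Lemma 1.** *If $T\ge2\kappa/(1-\beta_1)$, then $G\sum_t\bar c[t]\le\frac{3\kappa}{1-\beta_1}\mathrm{OPT}$.*

*Proof.* By concavity, $\omega_1U(r)\ge Dr$ on $[0,y_c+c_{\max}]$ and $\omega_1U(r)\ge(D+p_c)r$ on $[0,y_c]$. In particular, $D+p_c\le G$. Serve only flow 1. The choice $u_1[t]=c[t]$ earns at least $D(1-\beta_1)\sum_tc[t]$. The choice $u_1[t]=y_c$ earns at least
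$$(D+p_c)y_c\sum_t(1-\beta_1^t)-p_cy_cT\ \ge\ Dy_cT-\frac{Gy_c}{1-\beta_1}\ \ge\ \frac{Dy_cT}2 .$$
Combining the two bounds gives the claim. □

Let $w\ge2$. Let $\mathcal W$ be the linear space of real solutions of (1)–(2) for $t=1,\dots,w$, with $S[0]$ unconstrained. A nonzero vector of $\mathcal W$ is *elementary* if its support is minimal. It is *crossing* if, in addition, $S[0]\ne0$ and $S[w]\ne0$.

**Lemma 2.** *The support of a crossing vector consists of one variable $S_i[0]$, one variable $S_j[w]$, and a simple path from $(i,1)$ to $(j,w)$. At each node of the path, the two nonzero terms of the equation have the same absolute value, called the load. The least load is at most $\rho^w\|S[0]\|_1$. If $\rho=1$, it is also at most $\theta^{\sqrt w-2}\sum_{t=0}^w\|S[t]\|_1$.*

*Proof.* The support is connected, since otherwise its restriction to one component would be a solution with smaller support. It therefore contains a path with end variables as described. Solving the equations one at a time along this path gives a nonzero solution. By minimality, the support contains nothing else.

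The ratio of the loads at two nodes is the gain of the subpath between them. For $1\le t<w$, let $\gamma_t$ be the contribution to the gain from the edges between slots $t$ and $t+1$. The path crosses this cut forward once more often than backward, and each crossing uses a different flow. Hence $\gamma_t\le\rho$. The first load is $\beta_i|S_i[0]|$, so the last is at most $\rho^w|S_i[0]|$.

Now let $\rho=1$ and $q=\lfloor\sqrt w\rfloor$. Every load is at most $\sum_t\|S[t]\|_1$, so it suffices to find two loads whose ratio is at most $\theta^{q-1}$. If at least $q$ cuts have $\gamma_t<1$, take the last and first loads. Otherwise there are slots $a\le b$ with $b-a\ge q-1$ and $\gamma_t=1$ for $a\le t<b$.

Suppose the path passes through a supply node $t$ with $a<t<b$, from flow $f$ to flow $f'$. It reaches $(f,t)$ either forward through $S_f[t-1]$ or backward through $S_f[t]$. Either way, this edge contributes $1/\beta_f$ to $\gamma_t/\gamma_{t-1}$. Likewise, the edge leaving $(f',t)$ contributes $\beta_{f'}$. Every other flow contributes equally to both cuts. Thus $\beta_{f'}/\beta_f=\gamma_t/\gamma_{t-1}=1$.

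Take the subpath that ends at the first visit to slot $b$ and starts at the last preceding visit to slot $a$. All its flows have the same discount factor, so its gain is at most $\beta_1^{b-a}\le\theta^{q-1}$. □

*Proof of Theorem 1.* Both algorithms are optimal if $T\le w+1$. Otherwise Lemma 1 applies.

Define the *regret of a step* as the best total reward attainable from RHC's current state, minus the best attainable if RHC's action is taken first. These regrets sum to $\mathrm{OPT}-\mathrm{Reward(RHC)}$. They vanish once the window reaches $T$.

Fix an earlier step and number its window $0,\dots,w$. Let $X$ be RHC's plan. Let $Y$ be the restriction to the window of an optimal prescient continuation from the same state. Apart from its coordinates $u[0]$ and $z[0]$, the vector $\Delta=Y-X$ lies in $\mathcal W$.

By Rockafellar's theorem [8], every vector in a linear subspace is a sum of elementary vectors whose nonzero coordinates agree with it in sign. Decompose $\Delta$ in this way, and cut each crossing summand at a state node of least load. Let $\varepsilon$ be the sum of these least loads. Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ collects

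- the coordinates $u[0]$ and $z[0]$ of $\Delta$;
- the noncrossing summands with $S[0]\ne0$;
- the part of each crossing summand before its cut.

Then $X+\Delta''$ agrees with $X$ in slot 0 and has the final state of $Y$. Both $X+\Delta'$ and $X+\Delta''$ lie coordinatewise between $X$ and $Y$ and satisfy (2), so their rates are feasible. They satisfy (1) up to errors of total size at most $\varepsilon$. An error $e$ at $(i,t)$ changes $R_i[t+j]$ by $(1-\beta_i)\beta_i^je$. Hence the true and nominal rewards of either plan differ by at most $G\varepsilon$, even if the plan is continued beyond the window.

Let $J$ be the nominal reward in the window. It is a sum of concave functions of single coordinates, and $\Delta'$ and $\Delta''$ agree in sign. Therefore
$$J(X+\Delta')+J(X+\Delta'')\ge J(X)+J(Y).$$
Optimality of $X$ gives $J(X+\Delta')\le J(X)+G\varepsilon$, so $J(X+\Delta'')\ge J(Y)-G\varepsilon$. Now play the rates of $X+\Delta''$, followed by the prescient rates. This begins with RHC's action and falls short of the prescient reward by at most $2G\varepsilon$. So the regret of the step is at most $2G\varepsilon$.

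Since the summands agree in sign, their absolute values add. Lemma 2 gives $\varepsilon\le2\rho^w\bar c[0]$. For $\rho=1$ it gives
$$\varepsilon\le\theta^{\sqrt w-2}\,\frac{2}{1-\beta_1}\sum_{t=0}^w\bar c[t].$$
Summing over steps and applying Lemma 1 proves (i) and (ii).

For (iii), let $S^*$ be the offline states. In a block starting after slot $t$, a controller could copy the offline rates. Its own state is nonnegative, so it loses at most $G\|S^*[t]\|_1$ in that block. Each $t$ is a cut for exactly one controller. By concavity, AFHC loses at most
$$\frac G{w+1}\sum_t\|S^*[t]\|_1\le\frac{G\sum_t\bar c[t]}{(w+1)(1-\beta_1)}.$$
Lemma 1 completes the proof. □

## VI. Lower Bounds for All Online Algorithms

**Theorem 2.** *Let $\kappa>(\max_i\omega_i/\min_i\omega_i)^2$, and assume one of the following:*

- *(a) The weights are pairwise distinct, and $\beta_1>\beta_N$.*
- *(b) $N=3$, all weights are 1, $\beta_1>\beta_2>\beta_3>0$, and $\beta_2$ is not an integer power of $\beta_1$.*

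*Then $\mathrm{Loss}(w)\ge\rho^we^{-O(\sqrt w)}$ if $\rho\le1$, and $\mathrm{Loss}(w)=\Omega(1/w)$ if $\rho>1$. Consequently, as $w\to\infty$,*
$$\mathrm{Loss}(w)=\begin{cases}\rho^{\,w+o(w)}&\text{if }\rho<1,\\ e^{-\Theta(\sqrt w)}&\text{if }\rho=1,\\ \Theta(1/w)&\text{if }\rho>1.\end{cases}$$

The hard utilities are piecewise linear. Every slope of every $\omega_iU$ exceeds $p_c>0$, so assumption A1 of [1] holds. When $\rho>1$, one fixed system is hard for all $w$. When $\rho\le1$, the system depends on $w$.

The idea is to build an optimal allocation that can be changed at no cost only along one long path. The algorithm must decide how much to send along this path before it sees the capacity at the far end. Lemma 3 analyzes the pieces of the path, and Lemmas 4 and 5 construct them.

*A. Modules:* A *module* is a block of slots numbered from 0. It gives each pair $(i,t)$ a *level* $r_i[t]\in(0,1]$, a *price* $\lambda_i[t]$, and two labels: *fed* or *unfed*, and *free* or *pinned*. Some flow is fed in every slot. In slot 0, all flows are fed and have a price $\lambda^\circ$ common to all modules. The price after the last slot is also taken to be $\lambda^\circ$. Define the *slopes*
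$$\mu_i[t]=\frac{\lambda_i[t]-\beta_i\lambda_i[t+1]}{1-\beta_i}=\lambda_i[t]+b_i\big(\lambda_i[t]-\lambda_i[t+1]\big),\qquad b_i=\frac{\beta_i}{1-\beta_i}.\tag{3}$$

For a concatenation of modules, the *baseline* is the allocation with $R_i[t]=r_i[t]$. The *free variables* are the rates of fed pairs and the states of free pairs. All other variables, including $z[t]$, are *fixed*.

A module is a *link* if its free variables consist of

- one state $S_j$ in the last slot, with $\beta_j>0$, called the *exit*;
- the edges of a forest that joins supply node 0 to the exit's node.

Its *gain* is $\beta_j$ times the gain of the joining path.

**Definition 3** *(Kit).* A kit of length $P$ consists of a concave piecewise linear $U$, a price $p_c>0$, a margin $\sigma\ge e^{-O(P)}$, and modules $\mathsf O,\mathsf L,\mathsf Z$ with the following properties.

- **K1.** All slopes of all $\omega_iU$ lie in an interval $[s_-,s_+]$ independent of $P$, with $0<s_+\le\kappa(s_--p_c)$.
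- **K2.** In each slot, the fed flows share a price $\pi[t]\ge p_c+\sigma$. Unfed flows have price at most $\pi[t]-\sigma$.
- **K3.** In every concatenation, baseline rates are at least $\sigma$ at fed pairs and zero at unfed pairs.
- **K4.** At a free pair, $\omega_iU$ has slope $\mu_i[t]$ on $[r_i[t]-\sigma,r_i[t]+\sigma]$. At a pinned pair, its superdifferential at $r_i[t]$ contains $[\mu_i[t]-\sigma,\mu_i[t]+\sigma]$.
- **K5.** $\mathsf O$ and $\mathsf L$ have two slots, with all pairs fed. The free pairs are $(1,1),(N,1)$ in $\mathsf O$, and $(1,0),(1,1)$ in $\mathsf L$. Thus $\mathsf L$ is a link of gain $\beta_1^2$.
- **K6.** $\mathsf Z$ is a link with $P$ slots and gain $g=\Theta(\rho^P)$. If $\rho\le1$, then $g\le1$.

By K1, the system is $\kappa$-admissible for all $y_c$ and $c_{\max}$.

Write $dS,du,dz$ for an allocation's deviations from the baseline. The *carry* into slot $t$ is $\sum_i\beta_i\,dS_i[t-1]$. Put $K=3\beta_n^{-NP}$.

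**Lemma 3.** *Consider a link with gain $\gamma$ and at most $P$ slots. Let $I$ and $I'$ be the carries into and out of it, and let $E$ be the total absolute deviation of its fixed variables. Then $|I'-\gamma I|\le KE$. Moreover, any incoming state deviation $dS$ can be continued through the link as a solution of (1)–(2) with $E=0$ and all deviations at most $K\|dS\|_1$.*

*Proof.* Assign multipliers to the nodes of the tree containing the joining path. The exit's node gets $\beta_j$. Multipliers are equal across a rate edge. Across a state edge, the multiplier at $(i,t)$ is $\beta_i$ times that at $(i,t+1)$. All multipliers are at most $\beta_n^{-NP}$, and every node of slot 0 gets $\gamma$.

Sum the equations for the deviations with these multipliers. The forest edges cancel. What remains is $\beta_j$ times the exit's deviation, minus $\gamma I$, plus fixed-variable terms of total size at most $2\beta_n^{-NP}E$. The first term differs from $I'$ by at most $E$. This proves the inequality.

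For the second claim, start with $du_i[0]=-\beta_i\,dS_i$. This releases an amount $I$ at supply node 0. Send that amount along the joining path to the exit. □

*B. Construction of Kits:* We obtain $U$ by interpolation. Suppose finitely many disjoint closed intervals of $(0,\infty)$, possibly single points, are assigned positive slopes that decrease from left to right. Suppose also that the gaps between intervals, the gaps between slopes, the leftmost endpoint and the least slope all exceed $2\sigma$.

For a free interval with slope $s$, set $U'=s$ on its $\sigma$-neighborhood. For a pinned point $r$ with slope $s$, set $U'=s+\sigma$ on $(r-\sigma,r)$ and $U'=s-\sigma$ on $(r,r+\sigma)$. Extend $U'$ to a nonincreasing step function with no new values, and integrate from $U(0)=0$. If each level $r_i[t]$ is assigned slope $\mu_i[t]/\omega_i$, this gives K4 up to a constant factor in $\sigma$.

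Below, $\hat\mu$ is obtained from auxiliary prices $\hat\lambda$ by formula (3).

**Lemma 4.** *In case (a), kits exist for all large $P$.*

*Proof. Labels of $\mathsf Z$.* Let $F_j=j+1$ for $0\le j\le k$, and $B_j=n+1-j$ for $1\le j\le k$. These are distinct flows. Let $e_j=P-1-k+j$.

Flow $F_j$ is free for $j\le t<e_{j+1}$, and $B_j$ is free for $j\le t<e_j$. All other pairs are pinned. For $1\le j\le k$, feed $B_j$ and $F_j$ in slot $j$, and feed $F_{j-1}$ and $B_j$ in slot $e_j$. In slots $k<t<e_1$, feed flow 1. Flows with $\beta_i=0$ are fed in every slot.

The free edges form a path with pendant trees. The path runs forward on $F_0$ to slot $e_1$, backward on $B_1$ to slot 1, forward on $F_1$ to slot $e_2$, and so on, exiting on $F_k$. So $\mathsf Z$ is a link with gain $\rho^{P-k-1}\beta_1\cdots\beta_{k+1}$. This gives K6.

*Prices.* Put $\lambda=1+\epsilon\hat\lambda/P$ for a small constant $\epsilon>0$. In slot 0 of every module, let $\hat\lambda=0$. In slot 1, let $\hat\lambda=1$ in $\mathsf O$ and $\hat\lambda=2$ in $\mathsf L$. In $\mathsf Z$, with $M=4(1+b_1)$, let
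$$\hat\lambda_i[t]=M+t-\tfrac1M\mathbf 1\{(i,t)\text{ unfed}\},\qquad1\le t\le P-1 .$$
This gives K2 for small $p_c$.

List the slots in the order
$$\mathsf Z_0,\ \mathsf L_0,\ \mathsf O_0,\ \mathsf O_1,\ \mathsf L_1,\ \mathsf Z_1,\ \mathsf Z_2,\dots,\mathsf Z_{P-1}.$$
The first value of $\hat\mu_i$ is at most $-4b_i$. The next four are $-2b_i$, $-b_i$, $1+b_i$ and $2+2b_i$. At $\mathsf Z_t$ with $1\le t\le P-2$, the value is within $1/4$ of $M+t-b_i$. The last value is at least $M+P-5/4$.

So $\hat\mu_i$ increases along the list, with gaps bounded below by a constant, and $|\hat\mu_i|=O(P)$. The only exception is that the first three values coincide when $\beta_i=0$. Those three pairs are all pinned, and we give them the same level.

*Levels.* Fix $\tau\in(\beta_1,1)$. Give the first five slots fixed decreasing levels in $(\tau,1]$, starting with 1. In $\mathsf Z$, for $t\ge1$, let $r_i[t]=\tau r_i[t-1]$ if $(i,t)$ is fed, and $r_i[t]=\beta_ir_i[t-1]$ otherwise. Levels decrease along the list, and K3 holds.

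Let $\zeta$ be half the least level. Multiply all levels of flow $i$ by $\zeta^j$, where $j$ is the number of flows with larger weight. This preserves K3 and puts heavier flows in higher, disjoint ranges. For small $\epsilon$, the slopes $\mu_i/\omega_i$ lie in disjoint small neighborhoods of the numbers $1/\omega_i$. Thus, across all flows, slopes decrease as levels increase, with all gaps at least $e^{-O(P)}$.

Interpolation gives K4. Since $\kappa>(\max_i\omega_i/\min_i\omega_i)^2$, K1 holds for small $\epsilon$ and $p_c$. □

**Lemma 5.** *In case (b), kits exist for all large $P$.*

*Proof.* Choose the integer $\nu\ge1$ with $\beta_1^{\nu+1}<\beta_2<\beta_1^\nu$, and fix $\tau\in(\beta_2,\beta_1)$.

*Labels of $\mathsf Z$.* Feed flows 1 and 3 in slot 1, flow 3 in slots $2,\dots,P-2$, and flows 2 and 3 in slot $P-1$. Flow 2 is free in slots $0,\dots,P-2$, flow 3 in slots $1,\dots,P-2$, and flow 1 in slots $1,\dots,P-1$. The free edges form a path with pendant edges, running forward on flow 2, backward on flow 3 and forward on flow 1. The link has gain $\beta_3\rho^{P-1}$, which gives K6.

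*Prices.* Put $\lambda=1-\epsilon\hat\lambda$, so fed flows must have the least $\hat\lambda$. In slot 0, let $\hat\lambda=a$, a large constant. In slot 1 of $\mathsf O$ and $\mathsf L$, let $\hat\lambda=a+1$ and $\hat\lambda=a+\alpha$, respectively. Choose $\alpha>0$ so that the twelve values of $\hat\mu-a$ in these two modules are distinct. This excludes only finitely many $\alpha$. In $\mathsf Z$, for $1\le t\le P-1$, let
$$\begin{aligned}\hat\lambda_1[t]&=(1-\beta_1^{\nu+1-t})^++a\beta_1^{P-t},\\ \hat\lambda_2[t]&=(1-\beta_2)\mathbf 1\{t=1\}+a\tau\beta_2^{P-1-t},\\ \hat\lambda_3[t]&=a\tau\beta_3^{P-1-t}\quad(t\ge2),\qquad\hat\lambda_3[1]=\hat\lambda_1[1].\end{aligned}$$
In slot 1, $\hat\lambda_2-\hat\lambda_1\to\beta_1^\nu-\beta_2>0$ as $P\to\infty$. In slots $2,\dots,P-2$, we have $\hat\lambda_1>\hat\lambda_2>\hat\lambda_3$, with gaps at least $e^{-O(P)}$. In slot $P-1$, $\hat\lambda_1>\hat\lambda_2=\hat\lambda_3$. So K2 holds for small $\epsilon$ and $p_c$.

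By (3), the pairs fall into four groups.

1. $\hat\mu=0$ at $(1,t)$ for $t>\nu$, and at $(2,t)$ and $(3,t)$ for $2\le t\le P-2$.
2. $\hat\mu_3[1]\to(1-\beta_1^\nu)/(1-\beta_3)\in(0,1)$.
3. $\hat\mu=1$ at $(1,t)$ for $1\le t\le\nu$, and at $(2,1)$.
4. The rest are the twelve pairs of $\mathsf O$ and $\mathsf L$, and five pairs of $\mathsf Z$: $(i,0)$ for $i=1,2,3$, and $(i,P-1)$ for $i=2,3$.

All pairs in the first three groups are free. For the fourth group, let $P\to\infty$ and then $a\to\infty$. At the twelve pairs, $\hat\mu/a\to1$. At the other five, $\hat\mu/a$ tends to $1/(1-\beta_i)$ or $(\tau-\beta_i)/(1-\beta_i)$. These five limits are positive, distinct and different from 1. So we can fix $a$ such that, for large $P$, the seventeen values exceed 1 and are distinct, with constant gaps.

*Levels.* Fix $h$ with $\max(\beta_3,\beta_1^{\nu+1})<h<\beta_2$, and a small $\eta>0$. Give the fourth group fixed levels in $(1-\eta,1]$, increasing with $\hat\mu$. For the remaining pairs, let
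$$r_1[t]=(\beta_1+\eta)\beta_1^{t-1},\qquad r_2[t]=\beta_2^t\,r_2[0],\qquad r_3[1]=h,\qquad r_3[t]=\beta_2h\ \ (t\ge2).$$
For small $\eta$, these satisfy K3. Since $\beta_2^2<\beta_1^{\nu+1}<h<\beta_2<\beta_1^\nu$, the first group lies below $h$, and the third lies strictly between $h$ and $1-\eta$. The second lies at $h$.

Interpolate, using one interval for each of the first three groups and one point for each remaining pair. This gives K4. All slopes tend to 1 as $\epsilon\to0$, and $\kappa>1$, so K1 holds for small $\epsilon$ and $p_c$. □

*C. Proof of Theorem 2:* Take a kit of length $P$.

*The input.* An *episode* is a copy of $\mathsf O$ followed by links, added until their total length first reaches or exceeds $w$. Let $m$ be the number of links, and let $\Gamma_j$ be the product of the first $j$ gains, with $\Gamma_0=1$.

- If $\rho\le1$, use only $\mathsf Z$, and put $H=1$.
- If $\rho>1$, fix $P$ with $g>1$. Add $\mathsf Z$ when the current product is at most 1, and $\mathsf L$ otherwise. Then every $\Gamma_j$ lies in $[\beta_1^2,g]$. Put $H=g/\beta_1^2$.

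In both cases, $\Gamma_j\le H$ and $\Gamma_m/\Gamma_j\le H$ for all $j$.

Concatenate many episodes and a final $\mathsf O$. The first slot after an episode is its *test slot*. Let $\bar c[t]$ equal the baseline total rate, except that $\xi\delta\Gamma_m$ is added in each test slot. Here $\xi=\pm1$ is a fair sign, independent across episodes, and $\delta>0$ is chosen next.

*A prescient allocation.* Define $X^*$ by modifying the baseline in each episode. In slot 1 of $\mathsf O$, move rate $\xi\delta/(\beta_1-\beta_N)$ from flow 1 to flow $N$. This creates carry $-\xi\delta$. Continue it through the links by Lemma 3. The carry into the test slot is $-\xi\delta\Gamma_m$, so the changed capacity is exactly what restores all states to the baseline there.

All deviations are $O(KH\delta)$. Choose $\delta=\Theta(\sigma/(KH))$ so that they are at most $\sigma/2$, and set $y_c=\sigma/2$. By K3, $X^*$ is feasible and $0\le c[t]\le c_{\max}$ for a constant $c_{\max}$. Also $z^*[t]=\bar c[t]$ in every slot.

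*Deviations cost reward.* For any feasible $X$, let $E[t]$ be the total absolute difference between $X$ and $X^*$ over the fixed variables of slot $t$. By K4,
$$\omega_iU(R_i^*)-\omega_iU(R_i)\ge\mu_i(R_i^*-R_i)+\sigma|R_i^*-R_i|\,\mathbf 1\{\text{pinned}\}.$$
By (1) and (3),
$$\sum_t\mu_i[t]R_i[t]=\sum_t\lambda_i[t]u_i[t]-\beta_i\lambda^\circ S_i[T],$$
and the same holds for $X^*$. Since $X^*$ serves only fed flows, in each slot
$$\sum_i\lambda_i(u_i^*-u_i)=\pi(z^*-z)+\sum_i(\pi-\lambda_i)u_i .$$
Finally, the cellular cost of $X^*$ exceeds that of $X$ by at most $p_c(z^*-z)$ per slot. Combining these facts with K2 gives
$$\mathrm{OPT}-\mathrm{Reward}(X)\ \ge\ \sigma(1-\beta_1)\sum_tE[t]-O(1).\tag{4}$$

*Online algorithms must deviate.* Let $X$ be the algorithm's allocation, and fix an episode. Let $I_0$ be its carry out of $\mathsf O$ and $I_m$ its carry into the test slot. The test slot is at least $w+1$ slots after the last slot of $\mathsf O$, so $I_0$ is independent of $\xi$.

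Applying Lemma 3 to each link gives
$$|I_m-\Gamma_mI_0|\le KH\sum_{t\text{ in the links}}E[t].$$
All states in the test slot are pinned. Summing (1)–(2) there gives $|I_m+\xi\delta\Gamma_m|\le E[\text{test}]$. Hence the sum of $E[t]$ over the links and the test slot is at least $\Gamma_m|I_0+\xi\delta|/(KH)$. Its expectation is at least $\Gamma_m\delta/(KH)$.

These sets of slots are disjoint for different episodes. An episode has at most $w+P+2$ slots, and $\mathrm{OPT}=O(T)$. Take expectations in (4) and let the number of episodes grow. Every online algorithm has loss
$$\Omega\!\left(\frac{\sigma^2\,\Gamma_m}{K^2H^2(w+P)}\right).$$

If $\rho>1$, the system is fixed and $\Gamma_m\ge\beta_1^2$, so this is $\Omega(1/w)$. If $\rho\le1$, then $\Gamma_m=g^{\lceil w/P\rceil}$. By K6, the loss is at least
$$\frac{\rho^w\,e^{-O(P+w/P)}}{w+P}.$$
Choosing $P=\lceil\sqrt w\rceil$ gives $\rho^we^{-O(\sqrt w)}$. The three-way classification now follows from Theorem 1. □

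## VII. Numerical Examples

For three flows with positive discount factors, $\rho<1$ holds exactly when the decay rates $\ln(1/\beta_i)$ satisfy the strict triangle inequality. The following unit-weight examples fall under case (b), for any $\kappa>1$.

| Discount factors | $\rho$ | $\mathrm{Loss}(w)$ |
|---|---|---|
| $(0.6,\,0.4,\,0.3)$ | $0.8$ | $0.8^{\,w+o(w)}$ |
| $(0.6,\,0.4,\,0.24)$ | $1$ | $e^{-\Theta(\sqrt w)}$ |
| $(0.6,\,0.4,\,0.2)$ | $1.2$ | $\Theta(1/w)$ |

All three have the same largest discount factor, so the bound of [1] does not distinguish them. Shortening the memory of the third flow makes distant predictions more important.

The last row has the discount factors of Fig. 7 in [1], although our hard utility differs from the one simulated there. The factors $(0.95,0.7,0)$ of Fig. 4 in [1] lie on the other side of the threshold. For them, RHC loses $O(0.95^w)$ in every admissible system.

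## VIII. Conclusion

We have shown that the $1/w$ guarantee of [1] can be improved by plain RHC whenever $\rho\le1$. For distinct weights with discount factors not all equal, and for the three-flow unit-weight systems of Theorem 2, this condition is also necessary when $\kappa$ exceeds the squared spread of the weights. In those settings, the optimal loss is exponential below the threshold, stretched exponential at it, and of order $1/w$ above it.

Two questions remain. First, our lower bounds do not cover other systems with repeated weights. Unit-weight flows with equal discount factors can be served identically, so the threshold may differ there. Second, the lower bounds use piecewise linear utilities and do not determine the rate for a prescribed smooth utility.
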